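# Predictable Combination of Algorithms: The Cubic Cost of Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schedule divides one processor among several deterministic algorithms until one of them solves the given instance. On a finite training set with known running times, the least expected solution time can be approximated within a factor of 4. We study the variance of the solution time, and show that its approximability is governed by the largest number $d$ of algorithms that solve the same instance. For $d=1$ the problem is strongly NP-hard but has a polynomial-time approximation scheme. For every $d$ we give a $(3d^2(d+1)+\epsilon)$-approximation. For $d\ge3$, every factor below $(d-1)^3$ is NP-hard, so the best ratio is $\Theta(d^3)$ unless P = NP. Both algorithms also handle the variance plus $\lambda$ times the squared mean, for $0\le\lambda<1$.

## 1 Introduction

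A fast solver need not be a predictable one. Take two algorithms that solve complementary halves of a domain, each in unit time. Running one after the other gives mean $3/2$ and variance $1/4$. Running them side by side gives mean $2$ and variance $0$.

Petrik [1] computes combinations with optimal mean under the assumption that each instance is solvable by exactly one algorithm. He names the variance as an untreated issue, because it does not decompose over the classes of instances. For the mean, his assumption matters little. With it, the problem amounts to sequencing chains of jobs, which an index rule does optimally [2,3]. Without it, the best ratio is 4 unless P = NP [4,5].

We ask how much the assumption matters for the variance. Let each instance be solvable by at most $d$ algorithms. Our results are the last column of Table 1.

**Table 1.** Polynomial-time approximability. Lower bounds assume P ≠ NP. PTAS and FPTAS stand for polynomial-time and fully polynomial-time approximation scheme.

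| Overlap | Mean (known) | Variance |
|---|---|---|
| $d=1$ | exact | PTAS, but no FPTAS |
| $d=2$ | at most 4 | between $2.5$ and $36+\epsilon$ |
| $d\ge3$ | at most 4 | between $(d-1)^3$ and $3d^2(d+1)+\epsilon$ |
| unbounded | 4 | no constant factor |

Under the Unique Games Conjecture, the lower bound is $d^3$ for every $d\ge2$. The cube has a simple source. To keep instances from being late, an efficient method may have to invest $d$ times more work than the optimum. Then $d$ times more instances are solved early, each by a $d$ times larger margin, and the margin is squared.

Mean and variance of algorithm portfolios were first weighed against each other in [6,7], without approximation guarantees. The closest scheduling problem is completion time variance [8], which for unweighted jobs is NP-hard [9] and has an FPTAS [10]. Its jobs are independent and uninterruptible. Here an algorithm passes its instances in a fixed order, and several algorithms race for one instance. Mean–variance methods for Markov Decision Processes [11] would need a state space exponential in the number of algorithms. We know of no earlier polynomial-time guarantee or hardness result for the variance in this model.

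Section 2 defines the framework and reduces it to a finite problem. Section 3 gives a simple policy for $d=1$, and Section 4 treats general $d$. The approximation scheme follows in Section 5 and the lower bounds in Section 6.

## 2 General Framework

We use the continuous-time model of [1] with a finite training set. There are algorithms $a_1,\dots,a_n$ and a set $Q$ of $m$ instances with rational probabilities $w_q>0$. The assumptions are:

- **A1** The processor can be divided arbitrarily, and switching is free.
- **A2** Algorithm $a_i$ needs a known amount $s_{iq}$ of work to solve $q$. This *runtime* is a positive integer or $\infty$.
- **A3** The computation ends when the first algorithm succeeds. An answer cannot be withheld.
- **A4** Each instance has at least one and at most $d$ finite runtimes.

Algorithms that solve nothing are discarded. A *schedule* consists of resource allocation functions $r_i(t)\ge0$ with $\sum_i r_i(t)\le1$. The work done by $a_i$ is $x_i(t)=\int_0^t r_i$, and $x_i(t)=0$ for $t<0$. The solution time $G(q)$ is the first $t$ at which $x_i(t)\ge s_{iq}$ for some $i$. It must be finite for every $q$. For a rational $\lambda\in[0,1)$, the objective is
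$$F=\mathbf{Var}[G]+\lambda\,\mathbf E[G]^2 ,$$
and $F^*$ is its infimum. Pure variance is the case $\lambda=0$. With $\kappa=\lambda/(1-\lambda)$,
$$F=\min_{\theta}\ \big(\mathbf E[(G-\theta)^2]+\kappa\theta^2\big),\tag{1}$$
where the minimum is attained at $\theta=(1-\lambda)\mathbf E[G]$.

We describe a schedule outward from time $\theta$, as is customary for completion time variance [12]. Fix a *centre* $c_i\ge0$ for each algorithm, and a solver $j(q)$ with $s_{j(q)q}<\infty$ for each instance. For $S\subseteq Q$, let
$$u_i(S)=\max\big(\{c_i\}\cup\{s_{iq}:q\in S,\ j(q)=i\}\big),\qquad l_i(S)=\min\big(\{c_i\}\cup\{s_{iq}:q\in S\}\big).$$
The *load* of $S$ is
$$\Lambda_c(S)=\max\Big\{\sum_i\big(u_i(S)-c_i\big),\ \sum_i\big(c_i-l_i(S)\big)\Big\}.$$
The first sum is the work needed after the centre to solve all of $S$. The second is the work that must be undone so that no algorithm is past an instance of $S$.

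A *plan* consists of centres, solvers and *deadlines* $D_q\ge0$ such that the sets $S_t=\{q:D_q\le t\}$ satisfy
$$\Lambda_c(S_t)\le t\quad\text{for all }t\ge0.\tag{2}$$
Its *cost* is $\sum_q w_qD_q^2+\kappa C^2$, where $C=\sum_i c_i$. If (2) holds only with $\beta t$ on the right, multiplying all deadlines by $\beta$ gives a plan.

**Lemma 1.** *Every schedule yields a plan of cost at most $F$. For $0<\eta<1$, every plan yields a piecewise constant schedule with $\sqrt F\le\sqrt{\mathrm{cost}}+\eta C$. A plan of cost $0$ yields a schedule with $F=0$.*

*Proof.* Given a schedule, take the optimal $\theta$ in (1). Put $c_i=x_i(\theta)$ and $D_q=|G(q)-\theta|$, and let $j(q)$ be an algorithm that solves $q$ first. Then $x_i(\theta-t)\le l_i(S_t)$ and $u_i(S_t)\le x_i(\theta+t)$, which gives (2). Also $C\le\theta$.

Given a plan with distinct deadlines $t_1<\dots<t_k$, consider the vectors
$$0\le(1-\eta)l(S_{t_k})\le\dots\le(1-\eta)l(S_{t_1})\le u(S_{t_1})\le\dots\le u(S_{t_k}).$$
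Let $x(t)$ follow the polygonal path through them at total speed 1. It reaches $u(S_t)$ by time $C+t$. It reaches $(1-\eta)l(S_t)$ no earlier than $C-t-\eta C$, and at that moment no instance of $S_t$ is solved. Hence $|G(q)-C|\le D_q+\eta C$. Now use (1) with $\theta=C$ and the triangle inequality.

If the cost is $0$, then $\kappa=0$ and the constant shares $r_i=c_i/C$ solve every instance exactly at time $C$. □

Thus $F^*$ is also the infimum of the costs of plans. Put $\omega=\frac14\min_q w_q$ if $\kappa=0$, and $\omega=\frac14\min\{\kappa,\min_q w_q\}$ otherwise.

**Lemma 2.** *Either the centres $c_i=\min_q s_{iq}$ admit a plan of cost $0$, or $F^*\ge\omega$.*

*Proof.* In a plan of cost below $\omega$, all deadlines are below $1/2$. If $\kappa>0$, then also $C<1/2$, which contradicts $1\le s_{j(q)q}\le C+D_q$. So $\kappa=0$. For $j=j(q)$ we have $s_{jq}<c_j+1/2$, while every runtime of $a_j$ exceeds $c_j-1/2$. By integrality, $s_{jq}$ is the least runtime of $a_j$. Hence the stated centres work with all deadlines $0$. □

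The first case is easy to test, so we assume $F^*\ge\omega$. It then suffices to construct plans. By Lemma 1, passing to a schedule takes polynomial time and loses an arbitrarily small factor.

## 3 Simple Median Policy

In this section $d=1$ and $\lambda=0$. The policy makes all algorithms pass their median runtimes at the same moment.

### 3.1 Disjoint Model

For $d=1$, the set $Q$ splits into classes $Q_i$ with probabilities $p_i$, and each instance has one finite runtime $s_q$. Let $\mu_i$ be a median runtime of $Q_i$, so that at most $p_i/2$ of the weight lies strictly on either side of it. Take the $\mu_i$ as centres, and give deadline $0$ to the instances at the medians.

Let $\Phi_i(z)$ be the weight of the instances of $Q_i$ with $\mu_i<s_q\le\mu_i+z$. The increasing linear pieces of the least concave majorant of $\Phi_i$ divide these instances into *blocks*. The slope of a block is its weight divided by its length. Lay the blocks of all algorithms end to end on $[0,\infty)$ in order of nonincreasing slope, as in the index rule of [2,3]. The deadline of an instance is the end of its block.

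The instances below the medians are treated symmetrically, on a second copy of $[0,\infty)$. Condition (2) holds by construction, and the plan takes $O(m\log m)$ operations to compute.

### 3.2 Properties

**Theorem 1.** *For $d=1$ and $\lambda=0$, the median plan costs at most $24F^*$.*

*Proof.* Spread the weight of each block uniformly over its interval. Let $U_+(t)$ and $U_-(t)$ be the weights beyond $t$ on the two half-lines. A block of weight $W$ on $[a,b]$ costs $Wb^2$, and it contributes $W(a^2+ab+b^2)/3$ to $\int_0^\infty 2t\,U_\pm(t)\,dt$. So the median plan costs at most $3\int_0^\infty2t\,(U_++U_-)\,dt$.

The slope order is optimal for the fractional knapsack problem on the blocks. Hence, whenever $z_i\ge0$ and $\sum_i z_i\le t$, the instances with $s_q>\mu_i+z_i$ weigh at least $U_+(t)$. The same holds below the medians.

Now take any plan and put $U(t)=\mathbf P[D>t]$. The intervals $[l_i(S_t),u_i(S_t)]$ have total length at most $2t$ and contain the runtimes of $S_t$. An interval that avoids $\mu_i$ already misses half of the weight of $Q_i$. Replace it by the point $\mu_i$. The new intervals contain the medians and miss weight at most $2U(t)$. Therefore $U_+(2t)+U_-(2t)\le2U(t)$, and
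$$3\int_0^\infty2t\,(U_++U_-)\,dt\le24\int_0^\infty2t\,U(t)\,dt=24\sum_qw_qD_q^2.\qquad\square$$

## 4 General Policy

We now allow any $d$ and $\lambda$. An instance is on time if *some* algorithm reaches it soon after the centre and *no* algorithm has passed it long before. We relax both requirements and round them together.

### 4.1 Relaxed Model

The distinct finite runtimes of $a_i$ cut its work into consecutive *pieces*, starting at $0$. Let $\ell_{ik}$ be the length of the $k$-th piece, and let piece $k(i,q)$ end at $s_{iq}$. Put $H=\sum_{i,k}\ell_{ik}$. We may assume that no centre exceeds the largest finite runtime of its algorithm. Then all loads are at most $H$, so we may assume the same of all deadlines.

Choose a grid $0=t_0<t_1<\dots<t_g$ with $t_1^2\le\epsilon\omega$, with $t_{h+1}=(1+\epsilon)t_h$ for $h\ge1$, and with $t_g\ge H$. Polynomially many points suffice.

For $t=\pm t_h$, the variable $y_{ik}(t)\in[0,1]$ is the finished fraction of a piece at time $t$, counted from the centre. It is required to be nondecreasing in $t$ and nonincreasing in $k$. A nonexistent piece has $y=0$. The variable $e_q(t_h)\ge0$ stands for the event $D_q>t_h$, and $e_q(t_g)=0$. Write $X_i(t)=\sum_k\ell_{ik}y_{ik}(t)$. For every grid point $t\ge0$, the constraints are
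$$\sum_i\big(X_i(t)-X_i(0)\big)\le t,\qquad\sum_i\big(X_i(0)-X_i(-t)\big)\le t,\tag{3}$$
$$e_q(t)\ge1-\sum_{i:\,s_{iq}<\infty}y_{i,k(i,q)}(t),\qquad e_q(t)\ge y_{i,k(i,q)+1}(-t)\ \text{ whenever }s_{iq}<\infty.\tag{4}$$
We minimize
$$R=\sum_qw_q\sum_{h<g}(t_{h+1}^2-t_h^2)\,e_q(t_h)+\kappa\Big(\sum_iX_i(0)\Big)^2 .$$
This is a linear program for $\lambda=0$, and a convex quadratic program in general. It is solvable in polynomial time [13].

Every plan gives a feasible point. Let $y_{ik}(t)$ and $y_{ik}(-t)$ be the fractions of the piece below $u_i(S_t)$ and $l_i(S_t)$, and let $e_q(t)$ be the indicator of $D_q>t$. The value of this point is the cost of the plan with deadlines rounded up to the grid. Hence the optimum satisfies $R\le((1+\epsilon)^2+\epsilon)F^*$.

### 4.2 Scheduling Algorithm

For $0\le\eta<1/(d+1)$, define
$$\delta=\frac{1-(d+1)\eta}{d},\qquad\pi(y)=\min\Big\{1,\max\Big\{0,\frac{y-\eta}{\delta}\Big\}\Big\}.$$
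The function $\pi$ is $0$ for $y\le\eta$ and $1$ for $y\ge(1-\eta)/d$. The upper threshold is that of Hochbaum's rounding for set cover [14]. The analysis stretches time by a random factor, as in [15].

> 1. Solve the relaxation.
> 2. For $\eta=0$, and for each value $\eta=e_q(t_h)$ below $1/(d+1)$:
>    - put $\bar x_i(t)=\sum_k\ell_{ik}\,\pi(y_{ik}(t))$;
>    - let $t(q)$ be the first grid point with $e_q(t(q))\le\eta$;
>    - take centres $\bar x_i(0)$ and deadlines $t(q)/\delta$;
>    - let $j(q)$ maximize $y_{j,k(j,q)}(t(q))$.
> 3. Return the cheapest of these plans.

**Fig. 1.** Algorithm 1

### 4.3 Properties

**Theorem 2.** *For every $d\ge1$, $\lambda\in[0,1)$ and $\epsilon>0$, a plan of cost at most $(3d^2(d+1)+\epsilon)F^*$ can be found in time polynomial in the input length and $1/\epsilon$.*

*Proof.* We first check that each $\eta\in[0,1/(d+1))$ gives a plan. By (4) and A4, the solver $j=j(q)$ has $y_{j,k(j,q)}(t(q))\ge(1-\eta)/d$. So $\pi$ equals $1$ on this piece and on all earlier ones, and $\bar x_j(t(q))\ge s_{jq}$. Again by (4), at time $-t(q)$ the function $\pi$ vanishes on every piece beyond $s_{iq}$. Thus $\bar x_i(-t(q))\le s_{iq}$ for all $i$.

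The function $\pi$ is nondecreasing and $1/\delta$-Lipschitz. Hence each $\bar x_i$ is nondecreasing, and (3) gives $\sum_i|\bar x_i(t)-\bar x_i(0)|\le|t|/\delta$. This proves (2).

Since $\pi(y)\le y/\delta$, the cost of the plan is at most
$$B(\eta)=\frac1{\delta^2}\Big[\sum_qw_q\sum_{h<g}(t_{h+1}^2-t_h^2)\,\mathbf 1[e_q(t_h)>\eta]+\kappa\Big(\sum_iX_i(0)\Big)^2\Big].$$
Draw $\eta$ from $[0,1/(d+1))$ with density
$$3(d+1)\big(1-(d+1)\eta\big)^2=3d^2(d+1)\,\delta^2 .$$
The factor $\delta^2$ cancels, and the integral of $\mathbf 1[e>\eta]$ over $\eta$ is at most $e$. Therefore $\mathbf E[B(\eta)]\le3d^2(d+1)R$.

Between consecutive values of the variables $e_q(t_h)$, the bracket is constant and $1/\delta$ increases. So $B$ is minimized at one of the values that Algorithm 1 tries. Rescaling $\epsilon$ completes the proof. □

## 5 Approximation Scheme

Return to $d=1$, with the notation of Section 3.1 and any $\lambda$. The difficulty is that one centre affects deadlines of all magnitudes. We use a constant-factor plan to predict the magnitude of every deadline, and then split the problem by magnitude. The splitting follows the shifting technique [16] and its uses in min-sum scheduling [17,18].

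### 5.1 Properties

Let $\epsilon\le1/8$ be sufficiently small, with $1/\epsilon$ an integer. Constants in $O(\cdot)$ are absolute. Three facts follow directly from the definition of load when $d=1$.

- **L1** $\Lambda_c(S)$ is monotone and subadditive in $S$. It depends only on the centres of the classes that meet $S$.
- **L2** Moving these centres changes $\Lambda_c(S)$ by at most their total displacement.
- **L3** If $S$ contains an instance $q_i\in Q_i$ for each $i\in I$, then $\sum_{i\in I}|s_{q_i}-c_i|\le2\Lambda_c(S)$.

Theorem 2 gives a *reference plan* of cost $\hat F\le7F^*$. Let it have centres $\hat c_i$ with sum $\hat C$, and deadlines $A_q$. Define the *scales* $\tau_i$ and $\sigma_q$ by
$$p_i\tau_i^2=\sum_{q\in Q_i}w_qA_q^2+\kappa\hat C\hat c_i,\qquad\sigma_q=\max\{A_q,\tau_i\}\quad(q\in Q_i).$$
Then
$$\sum_ip_i\tau_i^2=\hat F,\qquad\sum_{q\in Q_i}w_q\sigma_q^2\le2p_i\tau_i^2.\tag{5}$$
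If $\tau_i=0$, all runtimes of $Q_i$ equal $\hat c_i$, and so $\kappa=0$. Such a class keeps its centre and its zero deadlines, at no cost and with no load. We remove it and assume $\tau_i>0$.

**Lemma 3.** *Let $M=4\epsilon^{-3}$. There is a plan of cost at most $(1+O(\epsilon))F^*$ in which $D_q\le M\sigma_q$ for all $q$.*

*Proof.* Start with a plan $(c,D)$ of cost at most $(1+\epsilon)F^*$, and put $K=\epsilon^{-2}$. Call class $i$ *bad* if its instances with $D_q>K\tau_i$ weigh at least $p_i/2$, and *good* otherwise. Then
$$\sum_{i\text{ bad}}p_i\tau_i^2\le2(1+\epsilon)F^*/K^2=O(\epsilon^4)F^*.\tag{6}$$
By Markov's inequality, the instances of $Q_i$ with $A_q>2\tau_i$ weigh at most $p_i/4$. So a good class has an instance with both $D_q\le K\tau_i$ and $A_q\le2\tau_i$. Applying L3 to both plans gives
$$\sum_{i\text{ good},\ \tau_i\le t}|c_i-\hat c_i|\le(2K+4)t.\tag{7}$$

Give each bad class the centre $\hat c_i$ and the deadlines $\sigma_q/\epsilon$. Give each good class the centre $c_i$ and the deadlines $\min\{D_q,3K\sigma_q/\epsilon\}$. The instances with new deadline at most $t$ are covered by three sets:

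- Good instances with $D_q\le t$ have load at most $t$.
- Bad instances with $\sigma_q\le\epsilon t$ have load at most $\epsilon t$, by the reference plan.
- Good instances with $\sigma_q\le t'=\epsilon t/(3K)$ have load at most $t'+(2K+4)t'\le\epsilon t$, by the reference plan, L2 and (7).

By L1, multiplying the deadlines by $1+2\epsilon$ gives a plan. Its deadlines are at most $M\sigma_q$.

By (5) and (6), the bad deadlines cost $O(\epsilon^2)F^*$. The sum of the centres grows by at most $Z=\sum_{i\text{ bad}}\hat c_i$, and $\kappa Z^2\le\kappa\hat CZ=O(\epsilon^4)F^*$ by (6). So the term $\kappa C^2$ grows by $O(\epsilon^2)F^*$. □

### 5.2 Scheduling Algorithm

**Theorem 3.** *For $d=1$ and every fixed $\epsilon>0$, a plan of cost at most $(1+\epsilon)F^*$ can be found in polynomial time, for any $\lambda\in[0,1)$.*

*Proof.* We obtain the factor $1+O(\epsilon)$, which suffices.

*Windows.* Let $N=M^2\epsilon^{-3}$. For a shift $r\in\{0,\dots,N-1\}$ and $h\in\mathbb Z$, put
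$$b_h=2^{r+Nh},\qquad W_h=\{q:b_h\le\sigma_q<b_{h+1}\},\qquad f_h=Mb_h/\epsilon .$$
Fix $q$ and let $r$ vary. The value $b_h^2$ for the window of $q$ averages at most $4\sigma_q^2/(3N)$. By (5), we can therefore find a shift with
$$\sum_h\sum_{q\in W_h}w_qf_h^2=O(\epsilon)F^*.\tag{8}$$

Class $i$ is *native* to window $h$ if $b_h\le\tau_i<b_{h+1}$. Each class has an instance $q_i$ with $A_{q_i}\le\tau_i$. Then $\sigma_{q_i}=\tau_i$, so $q_i$ lies in the native window. No instance of the class lies in an earlier window. By L3,
$$\sum_{\tau_i<b_h}|s_{q_i}-\hat c_i|\le2b_h.\tag{9}$$

*One window.* Fix a nonempty $W_h$. Let $\Delta=\epsilon f_h/n$ and $t_k=(1+\epsilon)^kf_h$ for $0\le k\le g$, where $g$ is least with $t_g\ge Mb_{h+1}$. Then $g=O(N/\epsilon)$. Each class that meets $W_h$ chooses an *option*, consisting of:

- a centre $z_i$, which is a nonnegative multiple of $\Delta$ if the class is native, and is $\hat c_i$ otherwise;
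- two nondecreasing sequences $\rho^+_{ik}$ and $\rho^-_{ik}$ of nonnegative multiples of $\Delta$.

An instance $q\in Q_i\cap W_h$ gets the deadline $t_k$ for the first $k$ with $s_q\in[z_i-\rho^-_{ik},\,z_i+\rho^+_{ik}]$. Such a $k$ must exist. A selection of options is *feasible* if
$$\sum_i\rho^\pm_{ik}\le(1+5\epsilon)t_k\quad\text{for both signs and all }k.\tag{10}$$
Let $V_h$ be the cost of its deadlines and $C_h$ the sum of its native centres.

The sums in (10) are at most $2Mb_{h+1}=2n2^N\Delta$. A native centre lies within this distance of $s_{q_i}$. So a class has $(n2^N)^{O(g)}$ options, and there are $(n2^N)^{O(g)}$ possible vectors of partial sums for (10) and $C_h$. Dynamic programming over the classes finds the least $V_h$ for each attainable $C_h$.

*Good selections exist.* Take the plan $(c,D)$ of Lemma 3. For native classes, let $z_i$ be $c_i$ rounded down to a multiple of $\Delta$. Let $\rho^\pm_{ik}$ be the least values that cover the instances of $Q_i\cap W_h$ with $D_q\le t_k$. Every $q\in W_h$ is covered eventually, because $D_q\le M\sigma_q\le t_g$.

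By L3, Lemma 3 and (9), the non-native centres are displaced by at most $2Mb_h+2b_h\le3\epsilon f_h$ in total. Rounding the native centres adds at most $\epsilon f_h$, and so does rounding the $\rho^\pm_{ik}$. Hence (10) holds.

The new deadlines are at most $\max\{f_h,(1+\epsilon)D_q\}$, and $\sum_hC_h\le C$. By (8), these selections satisfy
$$\sum_hV_h+\kappa\Big(\sum_hC_h\Big)^2\le(1+O(\epsilon))F^*.\tag{11}$$

To find such selections, round each $V_h$ up to a multiple of $\epsilon\hat F/m$. There are at most $m$ nonempty windows, so this adds $O(\epsilon)F^*$. A knapsack recursion gives the least $\sum_hC_h$ for each rounded total up to $2\hat F$. The best outcome satisfies (11).

*Joining the windows.* Give each class the centre $c_i$ chosen in its native window, and each instance the deadline chosen in its window. Fix $t>0$, and let $h$ be largest with $f_h\le t$. Later windows have no deadline at most $t$.

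Measured from their own centres $z_i$, the instances of $W_h$ with deadline at most $t$ have load at most $(1+5\epsilon)t$. The earlier windows add at most $\sum_{h'<h}2Mb_{h'+1}\le4Mb_h$. Replacing the provisional centres $\hat c_i$ by $c_i$ adds at most
$$\sum_{\tau_i<b_h}|c_i-\hat c_i|\le\sum_{h'<h}4Mb_{h'+1}+2b_h\le9Mb_h,$$
by (10) and (9). Each displacement is counted only once, because a class enters each sum of the load through a single maximum.

Since $13Mb_h=13\epsilon f_h\le13\epsilon t$, the total load is at most $(1+18\epsilon)t$. Multiplying the deadlines by $1+18\epsilon$ gives a plan, and (11) bounds its cost. □

## 6 Hardness Results

In this section $\lambda=0$. We use unnormalized weights, since normalization scales all costs equally.

### 6.1 Overlapping Algorithms

Vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $1.36$ for $d=2$ [19], and within any factor below $d-1$ for $d\ge3$ [20]. Under the Unique Games Conjecture, it is NP-hard within any factor below $d$ [21].

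**Theorem 4.** *Fix $d\ge2$ and $\rho\ge1$. A polynomial-time $\rho$-approximation of the least variance gives, for every $\epsilon>0$, a polynomial-time $(\rho^{1/3}+\epsilon)$-approximation of vertex cover in $d$-uniform hypergraphs. Hence the factor $2.5$ is NP-hard for $d=2$, and every factor below $(d-1)^3$ is NP-hard for $d\ge3$. Under the Unique Games Conjecture, so is every factor below $d^3$.*

*Proof.* Fix a small $\gamma>0$, and create an algorithm for each of the $n$ vertices. Each vertex has a private instance of weight 1, which only its own algorithm solves, with runtime 1. Each edge is an instance of weight $\lceil\rho n^3/\gamma^2\rceil$, which its $d$ vertices solve with runtime 2. Let $k^*$ be the size of a minimum cover, and put $\Sigma(k)=1^2+\dots+k^2$.

Give centre 2 to the vertices of a minimum cover, and centre 1 to the others. Give the private instances of the cover the deadlines $1,\dots,k^*$, and all other instances the deadline 0. This is a plan, so $F^*\le\Sigma(k^*)\le n^3$.

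By Lemma 1, a $\rho$-approximate schedule gives a plan of cost at most $\rho\Sigma(k^*)$. In this plan every edge has deadline at most $\gamma$. So $I=\{i:c_i\ge2-\gamma\}$ is a vertex cover. Any $k$ private instances of $I$ have load at least $(1-\gamma)k$, so the $k$-th smallest of their deadlines is at least $(1-\gamma)k$. Thus $(1-\gamma)^2\Sigma(|I|)\le\rho\Sigma(k^*)$, which implies
$$|I|\le\big(\rho/(1-\gamma)^2\big)^{1/3}(k^*+1).$$
Covers of size below $1/\gamma$ can be found by enumeration. Taking $\gamma$ small proves the claim. □

A recent preprint [22] establishes NP-hardness of vertex cover in graphs for every factor below 2. With it, Theorem 4 gives NP-hardness for every factor below 8 when $d=2$.

### 6.2 Disjoint Algorithms

**Theorem 5.** *For $d=1$, minimizing the variance is strongly NP-hard, and there is no FPTAS unless P = NP.*

*Proof.* We reduce from 3-Partition [23]. The input is a list of integers $\alpha_1,\dots,\alpha_{3k}$ in unary, with sum $kB$ and $B/4<\alpha_j<B/2$. The question is whether they split into $k$ groups of sum $B$.

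Create an algorithm with $2\alpha_j$ *tasks* for each $j$, and $k$ *markers*, which are algorithms with 2 tasks. The $a$-th task of an algorithm is an instance with runtime $a+1$. There are $n=4k$ algorithms and $L=k(2B+2)$ tasks. Put $\Omega=kL^3$ and $z_e=e(2B+2)-1$ for $1\le e\le k$. The weight of a task is the sum of three terms:

- Every task receives $3\Omega$.
- In an algorithm with $2h$ tasks, tasks $1$ and $h$ receive $-\Omega$, and tasks $h+1$ and $2h$ receive $\Omega$. For $h=1$ these amounts accumulate.
- The first task of marker $e$ receives $z_e+1$, and the second receives $-z_e$.

All weights are positive integers. An *ordering* assigns the tasks to distinct slots $t_q\in\{1,\dots,L\}$, increasing along each algorithm. Its *value* is $\sum_qw_qt_q^2$. Put
$$Y=3\Omega\sum_{t=1}^Lt^2+\Omega L(L+1)-\sum_e(z_e^2+z_e).$$

Consider an algorithm in slots $t_1<\dots<t_{2h}$, with $\nu$ foreign slots between them. Each foreign slot is at least 2, so
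$$t_{2h}^2-t_1^2=2\sum_{t=t_1}^{t_{2h}}t-(t_1+t_{2h})\ge2\sum_at_a+4\nu-(t_1+t_{2h}).$$
Moreover,
$$t_{h+1}^2-t_h^2\ge t_h+t_{h+1}\ge t_1+t_{2h}-\nu .$$
Hence the second weight term contributes at least $\Omega(2\sum_at_a+3\nu)$ for this algorithm, with equality if $\nu=0$. The third term contributes at least $-kL^3=-\Omega$ in total. So an ordering that interrupts some algorithm has value above $Y$.

If no algorithm is interrupted and marker $e$ starts in slot $v_e$, the value is exactly $Y+\sum_e(v_e-z_e)^2$. Markers at $v_e=z_e$ leave $k$ gaps of $2B$ slots each. Therefore the least value is $Y$ if a partition exists, and at least $Y+1$ otherwise.

Finally, give each algorithm an *anchor*, an instance with runtime 1 and weight $16n(Y+1)^3$. An ordering gives a plan whose cost is its value: take all centres equal to 1, deadline 0 for the anchors, and deadlines $t_q$ for the tasks. So $F^*\le Y$ if a partition exists.

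Conversely, take a plan of cost below $Y+1/2$. The anchor of $a_i$ has deadline at least $|c_i-1|$. By the Cauchy–Schwarz inequality,
$$\sum_i|c_i-1|\le\gamma:=\frac1{4(Y+1)} .$$
Let $D'_q$ be the least deadline among task $q$ and the later tasks of its algorithm. Sort the tasks by $D'_q$, breaking ties consistently with the algorithms. This gives an ordering.

Measured from centres 1, the instances with deadline at most $D'_q$ have load at least $t_q$. By L2 and (2), $D_q\ge D'_q\ge t_q-\gamma\ge(1-\gamma)t_q$. If there were no partition, the plan would therefore cost at least $(1-2\gamma)(Y+1)=Y+1/2$, a contradiction.

All numbers, including $Y$, are polynomial in $k$ and $B$. So the problem is strongly NP-hard, and an FPTAS would distinguish $F^*\le Y$ from $F^*\ge Y+1/2$. □

## 7 Conclusion

The assumption that exactly one algorithm solves each instance matters far more for the variance than for the mean. Under it, the variance can be minimized to any fixed accuracy in polynomial time, and aligning the medians already comes within a constant factor. When up to $d$ algorithms solve an instance, the best polynomial-time ratio is $\Theta(d^3)$ unless P = NP.

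Under the Unique Games Conjecture, the leading constant lies between 1 and 3, and we have not determined it. The running time of the approximation scheme grows very quickly with $1/\epsilon$, so the policies of Sections 3 and 4 are the ones suited to implementation. All guarantees concern the training set, and we have not studied how they transfer to unseen instances.
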